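# Critical Radii for Tensor Decomposition by the Generalized Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamertsfelder and Mourrain decompose a real symmetric tensor of order $d$ by rescaling its points into the unit ball of $\mathbb R^n$ and minimizing the traces of two moment matrices. We ask how the rank that this Generalized Moment Problem (GMP) can recover depends on the rescaling. We find radii $0=\rho_1<\dots<\rho_{d-1}=1$ such that, for random points with random signs in a ball of radius $\rho\in(\rho_k,\rho_{k+1})$, the recoverable rank is bounded if $k=1$ and has order exactly $n^{k-1}$ if $k\ge2$. Below this threshold the Moment-SoS hierarchy is exact at a finite order. Above it, the decomposition is optimal at no order. The radii are alternation points of weighted Chebyshev polynomials, and the exponent $k-1$ equals $\rho d+O(d^{1/3})$.

**Key words.** Generalized moment problems, Moment-SoS relaxations, symmetric tensor decomposition, exact recovery, incomplete polynomials

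**MSC codes.** 44A60, 90C22, 15A69, 41A10, 60B20

&nbsp;

A decomposition of a real symmetric tensor of order $d$ can be written as
$$F(x)=\sum_{i=1}^r\omega_i\,(1+\langle\xi_i,x\rangle)^d,\qquad \omega_i\in\mathbb R\setminus\{0\},\quad \xi_i\in\mathbb R^n .$$
Up to multinomial factors, the coefficients of $F$ are the moments of degree at most $d$ of the signed measure $\mu=\sum_i\omega_i\delta_{\xi_i}$. Finding a shortest decomposition is therefore a moment problem with a sparsity objective.

Gamertsfelder and Mourrain [6, Section 3.2] turn it into a Generalized Moment Problem (GMP). They rescale the points into the unit ball, split the unknown measure into two positive parts, and minimize the sum of the traces of their moment matrices of some order $d'$. They prove convergence rates for the Moment-Sum-of-Squares (SoS) relaxations of this GMP; see also [8] on dual attainment. They leave open the relation between trace and rank, and in one of their experiments a tensor of rank 7 comes back with 16 terms.

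In that construction the scale is treated as a normalization. It does not change the rank, and a user who does not know the points has to choose it generously. We ask what this choice costs: *up to which rank does the GMP return the decomposition, as a function of the scale?*

The recovery results we know have no such parameter. For the tensor nuclear norm, where the components lie on spheres, dual certificates were studied in [19, 12]. Kivva and Potechin [11] proved exact recovery of $n^{d/2}/\mathrm{polylog}(n)$ random asymmetric components. For positive weights, semidefinite relaxations were studied in [17], and Kang and Yang [10] recover order $n^{d/2}$ generic atoms when $d$ is even. Subexponential algorithms for random sign vectors approach rank $n^{d-1}$ [21]. For signed measures in fixed dimension, total variation minimization is governed by the separation of the atoms [5, 3]. The points considered here are nearly orthogonal, hence well separated, and the obstruction is of another kind.

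We answer the question for random tensors, with $d\ge3$ fixed and $n$ large. The constants $c,C$ below depend only on $d,d',\rho$.

**Theorem A.** (See Corollary 3.4.) *There are radii $0=\rho_1<\rho_2<\dots<\rho_{d-1}=1$, depending only on $d$ and $d'$, with the following property. Let $\rho_k<\rho<\rho_{k+1}$, or let $\rho=1$ and $k=d-2$. Let the points $\xi_i$ be uniform in the ball of radius $\rho$ and the signs of the $\omega_i$ be uniform, all independently.*

1. *If $k\ge2$ and $r\le cn^{k-1}$, then with probability at least $1-Ce^{-c\sqrt n}$ the measure $\mu$ is the unique minimizer of the GMP, and the Moment-SoS hierarchy is exact at a finite order.*
2. *The probability that $\mu$ is a minimizer of the GMP, or of any of its relaxations, is at most $Cn^{k-1}/r$.*

**Theorem B.** (See Theorem 2.4.) *For $2\le k\le d-1$,*
$$\frac{k}{d+2}\le\rho_k\le\frac{k+4k^{1/3}}{d-1}.$$
*Hence the exponent in Theorem A is $k-1=\rho d+O(d^{1/3})$, with an absolute constant.*

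Overestimating the size of the points by a factor of two thus halves, roughly, the *exponent* of the recoverable rank. For large $d$, the GMP goes beyond the range $n^{d/2}$ of [10, 11] when $\rho>1/2$, and falls short of it when $\rho<1/2$. Even for points filling the whole unit ball the threshold is $n^{d-3}$, whereas the generic rank has order $n^{d-1}$.

Both halves of Theorem A come from one univariate question: how close to the origin can a polynomial in $\mathrm{span}(t^k,\dots,t^d)$ touch a given weight without exceeding it? These are the incomplete polynomials of Lorentz [13]. Theorem B is a weighted, quantitative form of his theorem and of its sharpness, due to Saff and Varga [15].

Section 1 states the GMP and its optimality certificates. Section 2 defines and estimates the critical radii. Section 3 proves the thresholds, for arbitrary radii $|\xi_i|$. The probabilistic interpolation result used there is proved in Appendix A.

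## 1. The Generalized Moment Problem for real tensors

Fix $d\ge3$ and $d'$ with $2d'>d$. Let $S$ be the closed unit ball of $\mathbb R^n$, $\mathbb S$ the unit sphere, and $\mathcal R_{\le d}$ the space of polynomials of degree at most $d$. Let $\mu=\sum_i\omega_i\delta_{\xi_i}=\mu_+-\mu_-$ with distinct $\xi_i\in S$, and put $s_i=\operatorname{sign}\omega_i$.

The trace of the moment matrix of order $d'$ of a measure is the integral of $\Psi(x)=\sum_{|\alpha|\le d'}x^{2\alpha}$. For $L>\sum_i|\omega_i|$, the GMP of [6] with this objective is
$$
\begin{aligned}
\min\ \ &\langle\lambda_++\lambda_-,\Psi\rangle\\
\text{s.t. }\ &\langle\lambda_+-\lambda_-,p\rangle=\langle\mu,p\rangle\quad\text{for all }p\in\mathcal R_{\le d},\\
&\langle\lambda_++\lambda_-,1\rangle\le L,\qquad\lambda_\pm\in\mathcal M_+(S).
\end{aligned}\tag{1.1}
$$
In the relaxation $(1.1)_\ell$, $\ell\ge2d'$, the $\lambda_\pm$ are linear functionals that are nonnegative on the truncated quadratic module $\mathcal Q_\ell(1-|x|^2)$.

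We call $\mu$ a minimizer if $(\mu_+,\mu_-)$ is one. We say that $\mu$ is *recovered* if it is the unique minimizer of (1.1) and if, for each $j$ and all large $\ell$, the relaxation $(1.1)_\ell$ has the same value and all its minimizers agree with $(\mu_+,\mu_-)$ up to degree $j$.

**Assumption 1.1 (Random directions).** We have $\xi_i=t_iu_i$, where the radii $t_i\in(0,1]$ are fixed and the $u_i$ are independent and uniform on $\mathbb S$. The signs are independent of the $u_i$. The moduli $|\omega_i|$ are arbitrary.

Positive constants $c,C$ may depend on $d,d'$ and on the parameters of the statement at hand. They never depend on $n$, $r$, the individual radii or the weights. We assume throughout that $n$ is large in terms of the same parameters.

We identify a form $T$ of degree $j\ge1$ with its symmetric tensor. We write $\|T\|$ for its Frobenius norm and $\|T\|_\infty=\max_{\mathbb S}|T|$. By Banach's theorem [2], $\|T\|_\infty$ is also the norm of $T$ as a multilinear map. Fixing all indices but one or two gives
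$$\|T\|\le n^{(j-1)/2}\|T\|_\infty,\qquad\|T^\flat\|_{\rm op}\le n^{(j-2)/2}\|T\|_\infty,\tag{1.2}$$
where $T^\flat$ is any flattening of $T$ with at least one row index and one column index. If a polynomial of degree at most $2d'$ is bounded by 1 on $S$, restriction to lines shows that its homogeneous parts are bounded by $C$. Hence so are its derivatives on $S$, as multilinear maps.

We have $1\le\Psi\le d'+1$ on $S$. Put
$$\psi(y)=\sum_{j=0}^{d'}\frac{y^j}{j!},\qquad w(t)=\psi(t^2),\qquad\Phi(x)=\Psi(x)-w(|x|)=\sum_{|\alpha|\le d'}\Big(1-\frac1{\alpha!}\Big)x^{2\alpha}.$$
The coefficients of $\Phi$ are nonnegative and at most those of $\Psi\sum_ax_a^4$. Therefore, on $S$,
$$0\le\Phi(x)\le C\sum_ax_a^4,\qquad\Phi(x)+|\nabla\Phi(x)|\le C\max_ax_a^2.\tag{1.3}$$

### 1.1. Certificates

The first two lemmas are the usual duality conditions for total variation minimization [5, 3], combined with a Positivstellensatz.

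**Lemma 1.2.** *If $\mu$ is a minimizer of (1.1) or of some $(1.1)_\ell$, there is $V\in\mathcal R_{\le d}$ with $|V|\le\Psi$ on $S$ and $V(\xi_i)=s_i\Psi(\xi_i)$ for all $i$.*

*Proof.* In both cases $\mu$ minimizes (1.1). The mass constraint is slack at $\mu$, so by convexity it can be dropped. By the Hahn–Banach and Riesz theorems, the optimal value is then the norm of $\mu$ on $\mathcal R_{\le d}$, normed by $\max_S|V|/\Psi$. This norm is attained. So some $V$ with $|V|\le\Psi$ satisfies $\sum_i\omega_iV(\xi_i)=\sum_i|\omega_i|\Psi(\xi_i)$. ∎

**Lemma 1.3.** *Let $X\subset S$ be a finite set containing the $\xi_i$, whose evaluations are linearly independent on $\mathcal R_{\le d}$. Let $V\in\mathcal R_{\le d}$ satisfy $V(\xi_i)=s_i\Psi(\xi_i)$. Suppose that $\Psi-|V|$ is positive on $S\setminus X$, and that on $X$ it vanishes with zero gradient and positive definite Hessian. Then $\mu$ is recovered.*

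*Proof.* The cost of a feasible pair minus the cost of $\mu$ is
$$\langle\lambda_+,\Psi-V\rangle+\langle\lambda_-,\Psi+V\rangle.$$
The zero sets $X_\pm$ of $\Psi\mp V$ in $S$ partition $X$. So $\mu$ is optimal in (1.1), optimal measures are supported on $X_\pm$, and independence gives uniqueness.

For the relaxations we use a theorem of Scheiderer [16]; see [14, Theorem 9.5.3]. It says that a polynomial nonnegative on the ball of radius $R$, whose zeros there are interior and have positive definite Hessian, belongs to $\mathcal Q(R^2-|x|^2)$.

Let $h$ be a polynomial vanishing on $X_\pm$. The theorem applies to $\Psi\mp V-\eta h^2$ for small $\eta>0$ and $R$ slightly above 1, and $\mathcal Q(R^2-|x|^2)\subset\mathcal Q(1-|x|^2)$. Hence for large $\ell$ the values agree and every minimizer has $\langle\lambda_\pm,h^2\rangle=0$. By Cauchy–Schwarz, $\langle\lambda_\pm,h\rangle=0$.

Given $j\ge d$, let $h$ run through a basis of the polynomials of degree at most $j$ that vanish on $X_\pm$. On $\mathcal R_{\le j}$, the functional $\lambda_\pm$ is then a combination of evaluations on $X_\pm$. Independence determines the coefficients. ∎

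The next lemma lets us verify the inequality $|V|\le\Psi$ only approximately.

**Lemma 1.4.** *For $c_1,\delta>0$ there is $\varepsilon_0>0$ with the following property. Let the points of $X\subset S$ be at mutual distance at least $\delta$, and let $V\in\mathcal R_{\le d}$. Suppose that $\Psi-|V|$ and its gradient vanish on $X$, and that*
$$\Psi(x)-|V(x)|\ge c_1\operatorname{dist}(x,X)^2-\varepsilon_0\qquad(x\in S).\tag{1.4}$$
*Then $\Psi-|V|$ is positive on $S\setminus X$ and has positive definite Hessian on $X$.*

*Proof.* Take $\varepsilon_0=\theta^3$ with $\theta$ small. By (1.4), $|V|\le\Psi+1$, so the derivatives of $V$ are bounded by $C$. Let $\xi\in X$. Since $|V(\xi)|\ge1$, the function $f=\Psi-|V|$ agrees with a polynomial within distance $2\theta$ of $\xi$.

Let $a$ be the least eigenvalue of $\nabla^2f(\xi)$, and choose a unit eigenvector $h$ with $\langle h,\xi\rangle\le0$. The point $x=(1-\theta^2)\xi+\theta h$ lies in $S$, and $\operatorname{dist}(x,X)=|x-\xi|\ge\theta$. Taylor's formula and (1.4) give
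$$a\theta^2/2+C\theta^3\ge c_1\theta^2-\theta^3 .$$
So $a\ge c_1$ for small $\theta$. Taylor's formula now gives $f(x)>0$ for $0<|x-\xi|\le\theta$. At distance at least $\theta$ from $X$, (1.4) gives $f>0$ directly. ∎

## 2. The critical radii

For $2\le k\le d-1$, let $E_k=\operatorname{span}(t^k,\dots,t^d)$.

**Definition 2.1.** The *critical radius* $\rho_k$ is the least $t\in[0,1]$ for which some $\varphi\in E_k$ satisfies $|\varphi|\le w$ on $[-1,1]$ and $\varphi(t)=w(t)$. We put $\rho_1=0$.

The minimum exists by compactness, and it is positive. Normalizing $\varphi$ gives the implication
$$0\ne\varphi\in E_k,\quad|\varphi|/w\text{ is maximal on }[-1,1]\text{ at }t\quad\Longrightarrow\quad\rho_k\le|t|.\tag{2.1}$$

### 2.1. Description by alternation

Fix $k$, and put $m=\lfloor(d-k)/2\rfloor$ and $g(y)=y^{k/2}/\psi(y)$. On $(0,1]$ we have $0<\psi''\le\psi'<\psi\le2\psi'$. Hence
$$(\log g)'=\frac k{2y}-\frac{\psi'}\psi>0,\qquad(\log g)''=-\frac k{2y^2}-\frac{\psi''}\psi+\Big(\frac{\psi'}\psi\Big)^2<0.\tag{2.2}$$

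By Chebyshev's alternation theorem, there are a polynomial $q$ of degree $m$ and points $0<y_0<\dots<y_m\le1$ such that
$$|gq|\le1\text{ on }[0,1],\qquad(gq)(y_j)=(-1)^j.$$
The zeros $z_1<\dots<z_m$ of $q$ interlace the $y_j$. Let $\tau_j=\sqrt{y_j}$, and let $L_0,\dots,L_m$ be the Lagrange basis at the $y_j$.

Below $\tau_0$, a Dirac mass can be replaced by a cheaper measure with the same moments of degrees $k,\dots,d$.

**Lemma 2.2.** *We have $\rho_k=\tau_0$. For $0\le t<\rho_k$, the measure*
$$\nu_t=\sum_{j=0}^m\Big(\frac t{\tau_j}\Big)^kL_j(t^2)\Big(\frac{1+t/\tau_j}2\,\delta_{\tau_j}+(-1)^k\,\frac{1-t/\tau_j}2\,\delta_{-\tau_j}\Big)$$
*satisfies $\int\varphi\,d\nu_t=\varphi(t)$ for all $\varphi\in E_k$, and $\int w\,d|\nu_t|=t^kq(t^2)<w(t)$.*

*Proof.* Let $0\le t<\tau_0$. For $0\le i\le m$ and $e\in\{0,1\}$,
$$\int\tau^{k+2i+e}\,d\nu_t(\tau)=t^{k+e}\sum_jL_j(t^2)\,y_j^i=t^{k+2i+e}.$$
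This covers $E_k$. The sign of $L_j(t^2)$ is $(-1)^j$, so
$$\int w\,d|\nu_t|=t^k\sum_j\frac{|L_j(t^2)|}{g(y_j)}=t^k\sum_jL_j(t^2)\,q(y_j)=t^kq(t^2)=w(t)\,(gq)(t^2).$$
The function $gq$ is strictly log-concave on $(0,y_0]$ and maximal at $y_0$, so $(gq)(t^2)<1$. Consequently no $\varphi\in E_k$ with $|\varphi|\le w$ touches $w$ at $t$. On the other hand, $t^kq(t^2)$ touches $w$ at $\tau_0$. ∎

Above $\rho_k$, every point can be touched in a nondegenerate way.

**Lemma 2.3.** *Let $2\le k\le d-2$ and $\rho_k<\rho\le1$. There are $c_0,C>0$ with the following property. For each $a\in[\rho,1]$ there is a polynomial $q_a$ of degree $m$, with coefficients bounded by $C$, such that $\varphi_a(t)=t^kq_a(t^2)$ satisfies*
$$\varphi_a(a)=w(a),\qquad\varphi_a'(a)=w'(a),\qquad|\varphi_a(t)|\le w(t)-c_0(t-a)^2\quad(0\le t\le1).$$

*Proof.* We translate the zeros of $q$. Here $m\ge1$, so $y_0$ is an interior critical point of $gq$. For $\sigma\in[y_0,1]$, the equation
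$$\sum_{i=1}^m\frac1{z_i+h-\sigma}=(\log g)'(\sigma)$$
has a unique solution $h>\sigma-z_1$. By (2.2), this solution is continuous and strictly increasing in $\sigma$. It vanishes at $\sigma=y_0$. Take $\sigma=a^2$, so that $h>0$, and put $f(y)=g(y)\,q(y-h)$.

On the part of $(0,1]$ where $y<z_1+h$, we have $f>0$, $(\log f)''<0$ and $f'(\sigma)=0$. For $z_1+h\le y\le1$, strict log-concavity of $g$ gives
$$|f(y)|\le\frac{g(y)}{g(y-h)}<\frac{g(y_0+h)}{g(y_0)}=f(y_0+h)\le f(\sigma).$$
So $|f|$ has a unique maximum on $[0,1]$, at $\sigma$, and $f''(\sigma)<0$.

Put $q_a(y)=q(y-h)/f(\sigma)$. Then $(w(t)-|\varphi_a(t)|)/(t-a)^2$ extends to a positive continuous function of $(t,a)\in[0,1]\times[\rho,1]$. Compactness gives $c_0$ and $C$. ∎

### 2.2. Location of the radii

**Theorem 2.4.** *We have $0=\rho_1<\rho_2<\dots<\rho_{d-1}=1$. For $2\le k\le d-1$,*
$$\frac k{d+2}\le\rho_k\le\frac{k+4k^{1/3}}{d-1}.$$

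*Proof.* **1. Ordering.** If $k=d-1$, then $m=0$, and $y_0=1$ because $g$ increases. If $k\le d-2$, then $y_0<y_1\le1$, so $\rho_k<1$.

Let $2\le k\le d-3$, and let $\varphi\in E_{k+1}$ be extremal in Definition 2.1. The function $|\varphi(t)/t|/w(t)$ is at most $1/\rho_{k+1}$ for $|t|\ge\rho_{k+1}$. It exceeds this value just to the left of $\rho_{k+1}$, because $(\varphi/w)'(\rho_{k+1})=0$. By (2.1), $\rho_k<\rho_{k+1}$.

**2. Lower bound.** The function $1/\psi$ is convex on $[0,1]$, since $\psi\psi''\le2\psi'^2$. Its tangent line $b$ at $y_0$ is nonnegative there, since $\psi'\le\psi$. So $0\le b\le1/\psi$, and the polynomial
$$p(x_1,x_2)=\operatorname{Im}\big((x_1+\mathrm ix_2)^k\big)\,(qb)(x_1^2+x_2^2)$$
has degree at most $d+2$ and modulus at most 1 on the unit disk. The trigonometric polynomial $p(\rho_k\cos\theta,\sin\theta)$ has derivative $k/\rho_k$ at $\theta=0$. Bernstein's inequality gives $k/\rho_k\le d+2$.

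**3. Upper bound.** Put $M=k+2m\ge d-1$ and $f(\theta)=\sin^k\theta\;C^{(k)}_{2m}(\cos\theta)$, where $C^{(k)}_{2m}$ is a Gegenbauer polynomial. Then $f(\theta)=\varphi(\sin\theta)$ for an even or odd $\varphi\in E_k$. By [18, (4.7.11)],
$$f''+Hf=0,\qquad H(\theta)=M^2-k(k-1)/\sin^2\theta.$$

Let $\theta_1\le\pi/2$ be the first positive zero of $f'$. Both $f$ and $f'$ are positive on $(0,\theta_1)$. Since $H$ increases, this forces $H(\theta_1)>0$. The Sonin function $f^2+f'^2/H$ decreases on $[\theta_1,\pi/2]$, so $|f|\le f(\theta_1)$ on $[0,\pi/2]$. As $w$ increases on $[0,1]$, (2.1) gives $\rho_k\le\sin\theta_1$.

Put $j=k^{1/3}$. We may assume $k+j<M$, since otherwise the bound exceeds 1. Define $\theta_0$ by $\sin\theta_0=(k+j)/M$. On $[\theta_0,\pi/2]$ we have $H\ge A^2$, where $A^2=M^2j/(k+j)$. On $[\theta_0,\theta_1)$ the positive function $v=f'/f$ satisfies $v'\le-A^2-v^2$. Hence $\theta_1\le\theta_0+\pi/(2A)$, and
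$$M\rho_k\le k+k^{1/3}+\frac\pi2\sqrt{1+k^{2/3}}\le k+4k^{1/3}.\qquad∎$$

## 3. Application to exact recovery

### 3.1. Failure above the threshold

By Lemma 2.2, each atom inside the radius $\rho_{k+1}$ can be replaced by a cheaper measure on its own line. This disturbs only the moments of degree at most $k$. The savings add up, while the disturbances largely cancel because of the signs. We run this argument on the dual side.

**Theorem 3.1.** *Let Assumption 1.1 hold with independent uniform signs. Let $1\le k\le d-2$ and $\rho<\rho_{k+1}$, and put $J=\{i:t_i\le\rho\}$. The probability that $\mu$ is a minimizer of (1.1) or of some $(1.1)_\ell$ is at most $Cn^{k-1}/|J|$. If $k=d-2$, the same holds with $J=\{i:t_i<1\}$.*

*Proof.* Take the measures $\nu_t$ of Lemma 2.2 for the space $E_{k+1}$, and put
$$a_j(t)=\frac{t^j-\int\tau^j\,d\nu_t(\tau)}{1-t}.$$
Then $a_j=0$ for $k<j\le d$. We claim that, for the radii allowed in $J$ and all $u\in\mathbb S$,
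$$|a_j(t)|\le C,\qquad\frac{\Psi(tu)-\int\Psi(\tau u)\,d|\nu_t|(\tau)}{1-t}\ge c-C\,\Phi(u).\tag{3.1}$$

For $t\le\rho$, this follows from Lemma 2.2, compactness, and $0\le\Phi(\tau u)\le\Phi(u)$.

Now let $k=d-2$ and $t<1$. Then $\nu_t$ is supported on $\{\pm1\}$ and has total variation $t^{d-1}\le t^2$. The numerator of $a_j$ is a polynomial vanishing at $t=1$, so $a_j$ is bounded. Convexity of $\psi$ gives $w(t)-t^2w(1)\ge(1-t^2)/d'!$. Also $\Phi(tu)\ge t^{2d'}\Phi(u)$. These two inequalities give (3.1) in this case too.

Suppose that $\mu$ is a minimizer. Let $V=\sum_jV_j$ be the polynomial of Lemma 1.2, split into homogeneous parts. For $i\in J$,
$$s_i\sum_{j\le k}a_j(t_i)V_j(u_i)=\frac{s_iV(t_iu_i)-s_i\int V(\tau u_i)\,d\nu_{t_i}(\tau)}{1-t_i}\ge c-C\,\Phi(u_i).$$
Put $Z_j=\sum_{i\in J}s_ia_j(t_i)\,u_i^{\otimes j}$. Summing over $J$ and using (1.2), we obtain
$$\sum_{i\in J}\big(c-C\,\Phi(u_i)\big)\le\sum_{j\le k}\langle V_j,Z_j\rangle\le Cn^{(k-1)/2}\sum_{j\le k}\|Z_j\|.$$

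The two outer expressions do not involve $V$. By (1.3), $\Phi$ is bounded and $\mathbb E\,\Phi(u_i)\le C/n$. By Chebyshev's inequality, the left side is at least $c|J|/2$ except with probability $C/|J|$. The random signs give $\mathbb E\|Z_j\|^2\le C|J|$. By Markov's inequality, the right side reaches $c|J|/2$ with probability at most $Cn^{k-1}/|J|$. ∎

### 3.2. Recovery below the threshold

Near the line through $\xi_i$, the certificate should resemble $s_i\langle u_i,x\rangle^kq_{t_i}(|x|^2)$. To glue these models with exact first derivatives, we use the following result.

**Proposition 3.2.** *Let $k\ge3$, $K\ge1$ and $0<\varepsilon<1$. There are $c,C>0$ with the following property for $r\le cn^{k-1}$. To each $v\in\mathbb S$ one can attach a set $I(v)\subset\{1,\dots,r\}$, determined by $v$, the $u_i$ and $k,K,\varepsilon$, such that the following holds.*

*Fix numbers $|a_i|\le K$ and Borel maps $e_i:\mathbb S\to\mathbb R^n$ with $|e_i|\le Kn^{-1/2}$. With probability at least $1-Ce^{-c\sqrt n}$, there is a form $T$ of degree $k$ with*
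$$\nabla T(u_i)=k\big(a_iu_i+e_i(u_i)\big)\qquad(1\le i\le r)$$
*and, for all $v\in\mathbb S$,*
$$\sum_{i\in I(v)}\langle u_i,v\rangle^2\le1+\varepsilon,\qquad\Big|T(v)-\sum_{i\in I(v)}a_i\langle u_i,v\rangle^k\Big|\le\varepsilon.$$

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *Let Assumption 1.1 hold with arbitrary signs. Let $2\le k\le d-2$ and $\rho_k<\rho\le1$. If all $t_i\ge\rho$ and $r\le cn^{k-1}$, then $\mu$ is recovered with probability at least $1-Ce^{-c\sqrt n}$.*

*Proof.* **1. Reduction.** Condition on the signs, and let $X=\{\pm\xi_i\}$. Almost surely, the evaluations at the $\xi_i$ are independent on forms of degree $d$ and on forms of degree $d-1$. Indeed, $r$ is below both dimensions, and a nonzero form vanishes on a null subset of $\mathbb S$. Separating parities, the evaluations on $X$ are independent on $\mathcal R_{\le d}$.

Except with probability $Ce^{-c\sqrt n}$, all coordinates of the $u_i$ and all products $\langle u_i,u_j\rangle$, $i\ne j$, have modulus at most $n^{-1/4}$. The points of $X$ are then at mutual distance at least $\rho$. By (1.3), the *jet* of $\Phi$ at $\xi_i$, meaning its value and gradient, is $O(n^{-1/2})$.

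Write $q_i,\varphi_i$ for the polynomials of Lemma 2.3 at $a=t_i$. We may assume $c_0\le1/2$. For $x=tv$ with $t\in[0,1]$ and $v\in\mathbb S$, put
$$\gamma_i=|\langle u_i,v\rangle|,\qquad\Delta_i=(t-t_i)^2+2(1-\gamma_i).$$
Then $\operatorname{dist}(x,X)^2\le\Delta_i\le3$.

Given a small $\varepsilon>0$, we construct an even or odd $V\in\mathcal R_{\le d}$ that has the jet of $s_i\Psi$ at each $\xi_i$ and satisfies
$$|V(tv)|\le w(t)-c_1\min_i\Delta_i+C\varepsilon,\tag{3.2}$$
with $c_1$ and $C$ independent of $\varepsilon$. Since $\Psi(tv)\ge w(t)$ and $\Psi-|V|$ is even, Lemmas 1.4 and 1.3 then finish the proof.

**2. The case $k\ge3$.** Write $q_i(y)=\sum_{j=0}^mq_{ij}y^j$. We take
$$V(x)=\sum_{j=0}^m|x|^{2j}\,T_j(x),$$
where $T_j$ is given by Proposition 3.2 with amplitudes $s_iq_{ij}$ and errors $e_{ij}$ chosen as follows.

With zero errors, $V$ has at $\xi_i$ the jet of $s_i\langle u_i,x\rangle^kq_i(|x|^2)$. This is the jet of $s_iw(|x|)$. Recall that $m\ge1$, and let $e_{ij}=0$ for $j\ge2$. Put $\alpha_j=\langle e_{ij},u_i\rangle$. The errors change the value, the radial derivative and the tangential gradient at $\xi_i$ by
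$$t_i^k(\alpha_0+t_i^2\alpha_1),\qquad t_i^{k-1}\big(k\alpha_0+(k+2)t_i^2\alpha_1\big),\qquad kt_i^{k-1}(e_{i0}+t_i^2e_{i1})^\perp,$$
where $\perp$ denotes projection onto $u_i^\perp$. Since $t_i\ge\rho$, this linear map has a bounded right inverse. So errors of size $O(n^{-1/2})$, depending only on $u_i$, add exactly the jet of $s_i\Phi$. We set them to zero when a coordinate of $u_i$ exceeds $n^{-1/4}$ in modulus. The resulting $K$ does not depend on $\varepsilon$.

The sets $I(v)$ are the same for all $j$. As $k\ge3$,
$$|V(tv)|\le\sum_{i\in I(v)}|\varphi_i(t)|\,\gamma_i^k+C\varepsilon\le(1+\varepsilon)\max_i|\varphi_i(t)|\,\gamma_i+C\varepsilon.$$
Lemma 2.3 and $w\ge1$ give $|\varphi_i(t)|\gamma_i\le w(t)-c_0(t-t_i)^2-(1-\gamma_i)/2$. This proves (3.2).

**3. The case $k=2$.** Here $d\ge4$ and $r\le cn$. For a small constant $\beta>0$, put
$$Q_i(x)=q_i(|x|^2)-\beta\big(|x|^2-\langle u_i,x\rangle^2\big).$$
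Then $t^2Q_i(tv)=\varphi_i(t)-\beta t^4(1-\gamma_i^2)$. We claim that
$$t^2|Q_i(tv)|\le w(t)-c_1\Delta_i.\tag{3.3}$$
The upper bound on $t^2Q_i$ follows from Lemma 2.3, treating $t\ge\rho/2$ and $t<\rho/2$ separately. For the lower bound, $\varphi_i$ is positive within a fixed distance of $t_i$, so Lemma 2.3 gives $\varphi_i+w\ge c_2>0$ on $[0,1]$. It suffices to take $\beta\le c_2/2$.

Except with probability $2e^{-cn}$, the singular values of $U=[u_1\cdots u_r]$ lie in $[1-\varepsilon,1+\varepsilon]$; see [20, Theorem 5.58]. The columns of $U(U^TU)^{-1}$ then define linear forms $l_i$ with
$$l_i(u_j)=\delta_{ij},\qquad|\nabla l_i-u_i|\le C\varepsilon,\qquad\sum_il_i(v)^2\le1+C\varepsilon.$$
The jet of $l_i^2Q_i$ at $\xi_i$ differs from that of $\Psi$ by $O(\varepsilon)$. Since $l_i(\xi_i)=t_i\ge\rho$, there is a correction $P_i=\alpha_i+\langle u_i,x\rangle\langle b_i,x\rangle$, with $|\alpha_i|+|b_i|\le C\varepsilon$, such that $l_i^2(Q_i+P_i)$ has exactly the jet of $\Psi$ at $\xi_i$. Put
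$$V=\sum_is_i\,l_i^2\,(Q_i+P_i).$$
This polynomial is even and has degree at most $d$. The terms with $j\ne i$ have zero jet at $\xi_i$, and (3.3) gives (3.2). ∎

**Corollary 3.4.** *Let the $\xi_i$ be independent and uniform in the ball, or on the sphere, of radius $\rho\in(\rho_k,\rho_{k+1})$, with independent uniform signs. If $k\ge2$ and $r\le cn^{k-1}$, then $\mu$ is recovered with probability at least $1-Ce^{-c\sqrt n}$. For every $r$ and every $k\ge1$, the probability that $\mu$ minimizes (1.1) or some $(1.1)_\ell$ is at most $Cn^{k-1}/r$. For the ball of radius 1, both statements hold with $k=d-2$.*

*Proof.* The radii are independent of the directions. Fix $\rho'\in(\rho_k,\rho)$. All radii lie in $[\rho',\rho]$ except with probability $r(\rho'/\rho)^n$. Condition on the radii and apply Theorems 3.3 and 3.1. ∎

**Remark 3.5.** Suppose that the points and weights have a joint density, that $n\ge6$, and that $r(n+1)<\binom{n+d}d$. Then $\mu$ is almost surely the only decomposition of $F$ with at most $r$ terms [4]. In this case, recovery means that the GMP finds the minimal decomposition. Failure means that none of its minimizers is a minimal decomposition.

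**Example 3.6** ($d=3,4,5$ and $d'=6$). When $m=1$, the polynomial $q$ has a single zero $z$, and $y_1=1$. So $y=\rho_k^2$ solves
$$\frac k{2y}-\frac{\psi'(y)}{\psi(y)}=\frac1{z-y},\qquad g(y)(z-y)=g(1)(1-z).$$
This gives $\rho_2\approx0.55$ for $d=4,5$, and $\rho_3\approx0.65$ for $d=5$. For points uniform in the ball of radius $\rho$, the recoverable rank has the following order.

| | $\rho<0.55$ | $0.55<\rho<0.65$ | $0.65<\rho\le1$ |
|---|---|---|---|
| $d=3$ | bounded | bounded | bounded |
| $d=4$ | bounded | $n$ | $n$ |
| $d=5$ | bounded | $n$ | $n^2$ |

The endpoints in the table are the rounded critical radii.

## 4. Conclusion

For real tensors, the rescaling decides the exponent of the rank that trace minimization can recover. The exponent is a step function of the scale, and it jumps at the first alternation points of weighted incomplete Chebyshev polynomials. Between the jumps, Theorems 3.1 and 3.3 match up to constants. By Theorem 2.4, the exponent is asymptotically $\rho d$.

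Three questions are not settled here: (i) the threshold at a critical radius $\rho=\rho_k<1$, where our bounds differ by a factor of order $n$; (ii) the relaxation order needed in Theorem 3.3, which we only show to be finite; and (iii) the threshold after adding the catalecticant constraints used in the last example of [6].

## Appendix A. Interpolation by harmonic forms

We prove Proposition 3.2. We start from a sum of zonal harmonics and correct its gradient one point at a time, in such a way that the corrections form a martingale. Building a certificate in stages from fresh randomness is in the spirit of Gross's golfing scheme [7].

Let $\mathcal H$ be the space of harmonic forms of degree $k\ge3$, that is, of traceless symmetric tensors. Let $P$ be the orthogonal projection onto $\mathcal H$. Define
$$A_x:\mathcal H\to\mathbb R^n,\qquad A_xT=T(x,\dots,x,\cdot)=\nabla T(x)/k.$$
On $\mathbb S$, the map $u\mapsto A_u$ is bounded by 1 and $(k-1)$-Lipschitz in operator norm.

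Below, $u$ is uniform on $\mathbb S$ and $\gamma\sim N(0,I/n)$. For a symmetric operator $M$ on $\mathcal H$, put
$$R_M(x)=A_xMA_x^*,\qquad\bar R_M=\mathbb E\,R_M(\gamma).$$

### A.1. Moment estimates

**Lemma A.1.** *Let $z,Z\in\mathcal H$ with $\|z\|\le1$ and $\|Z\|_\infty\le1$. Let $B$ be an $n\times n$ matrix with $\|B\|_{\rm op}\le1$, and let $\Pi$ be an orthogonal projector of $\mathcal H$. With constants depending only on $k$:*

- *(a) $A_uA_u^*\succeq I/(2k)$, $\ I/(2k)\preceq\bar R_I\preceq CI$, and $\operatorname{tr}\bar R_\Pi=(k-1)!\,n^{1-k}\operatorname{tr}\Pi$.*
- *(b) $\|z(u)\|_{L^4}\le Cn^{-k/2}$, $\ \|A_uz\|_{L^8}\le Cn^{(1-k)/2}$, and $\mathbb E\exp(cn|A_uz|)\le2$.*
- *(c) $\|\langle A_uz,BA_uZ\rangle-b\|_{L^4}\le Cn^{-k/2}$ for some number $b$.*
- *(d) $\mathbb E\|R_\Pi(u)-\bar R_\Pi\|^2\le Cn^{-k}\operatorname{tr}\Pi$.*
- *(e) $\|(R_\Pi(u)-\bar R_\Pi)BA_uZ\|_{L^8}\le Cn^{-1/2}$.*

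*Proof.* **1. Passage to Gaussian variables.** For a vector-valued polynomial $p$ of bounded degree,
$$\|p(u)\|_{L^8}\le C\|p(\gamma)\|_{L^2}.\tag{A.1}$$
Indeed, the average of $|p|^8$ over rotations is a polynomial $f$ of bounded degree in $y=\sqrt n(|x|^2-1)$, nonnegative for $y\ge-\sqrt n$. By Stirling's formula, the density of $y$ under $\gamma$ is bounded below on $[-1,1]$. Hence $f(0)\le C\int_{-1}^1f\le C\,\mathbb E|p(\gamma)|^8$. Gaussian hypercontractivity [9, Chapter 5] gives (A.1).

Let $I_p(f)$ be the Wick polynomial in $\sqrt n\gamma$ associated with a tensor $f$ of order $p$. We use three standard facts [9, Chapter 3]:

- $\mathbb E\,I_p(f)^2\le p!\,\|f\|^2$.
- If $f$ is symmetric and traceless, then $I_p(f)=n^{p/2}f(\gamma,\dots,\gamma)$.
- $I_p(f)I_q(h)$ is a bounded linear combination of the Wick polynomials of the contractions of $f$ with $h$.

View $\Pi$ as an operator on $(\mathbb R^n)^{\otimes k}$, and let $\operatorname{tr}_j\Pi$ be its partial trace over $j$ factors. The product formula, with the two matrix indices left free, gives
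$$R_\Pi(\gamma)=n^{1-k}\sum_{j=0}^{k-1}j!\binom{k-1}j^2I_{2(k-1-j)}(\operatorname{tr}_j\Pi).\tag{A.2}$$
The term $j=k-1$ is $\bar R_\Pi$. Since $0\preceq\operatorname{tr}_j\Pi\preceq n^jI$,
$$\|\operatorname{tr}_j\Pi\|^2\le n^j\operatorname{tr}\Pi\le n^{j+k}.\tag{A.3}$$

**2. Proof of (a).** The trace formula and the upper bound on $\bar R_I$ follow from (A.2).

For $h\in\mathbb R^n$ we have $A_u^*h=Pf$, where $f(x)=\langle u,x\rangle^{k-1}\langle h,x\rangle$. Here $\|f\|^2\ge|h|^2/k$ and $\|\Delta f\|\le C|h|$. Consider the Fischer inner product, which is $j!$ times the Frobenius product in degree $j$. For it, multiplication by $|x|^2$ is adjoint to $\Delta$. The identity $\Delta(|x|^2p)=(2n+4\deg p)p+|x|^2\Delta p$ shows that this multiplication expands norms by at least $\sqrt{2n}$.

Write $f-Pf=|x|^2p$ and pair with $f$. This gives $\|f-Pf\|\le Cn^{-1/2}\|\Delta f\|$. Hence $A_uA_u^*\succeq I/(2k)$. The same bound holds for $\bar R_I$, since $\mathbb E|\gamma|^{2k-2}\ge1$.

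**3. Proof of (b).** The first two bounds follow from (A.1). For the third, note that $|A_uz|\le\|z(u,u,\cdot,\dots,\cdot)\|$. By hypercontractivity, the quadratic $z(\gamma,\gamma,\cdot,\dots,\cdot)$ has $L^q$ norm at most $Cq/n$ for all $q\ge2$. The same holds at $u=\gamma/|\gamma|$, because $|\gamma|$ is independent of $u$ and $\mathbb E|\gamma|^{2q}\ge1$. Now expand the exponential.

**4. Proof of (c) and (d).** Write $BZ$ for $Z$ with $B$ applied to one index. The nonconstant terms of $\langle A_\gamma z,BA_\gamma Z\rangle$ carry the factor $n^{1-k}$. Their kernels are contractions of $z$ with $BZ$ along at least 1 and at most $k-1$ indices. By (1.2), these kernels have norm at most $n^{(k-2)/2}$. With (A.1), this proves (c).

Statement (d) follows from (A.1), (A.2) and (A.3), since only the terms $j\le k-2$ occur.

**5. Proof of (e).** Each term of $(R_\Pi(\gamma)-\bar R_\Pi)BA_\gamma Z$ carries the factor $n^{-3(k-1)/2}$. Its kernel is a contraction of $\operatorname{tr}_j\Pi$, $j\le k-2$, with $BZ$ along $l$ indices, where $1\le l\le\min\{k,\,2(k-1-j)+1\}$. It suffices to bound each kernel by $n^{(3k-4)/2}$.

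- If $l<k$, then (A.3) and (1.2) give the bound $n^{k-1}n^{(k-2)/2}$.
- If $l=k$ and $j\le k-3$, they give the bound $n^{(2k-3)/2}n^{(k-1)/2}$.
- If $l=k$ and $j=k-2$, then $k=3$ and the kernel is a vector. Its product with a unit vector $h$ is at most $\|(\operatorname{tr}_1\Pi)(h\otimes\cdot)\|\,\|Z\|\le n^{3/2}\cdot n$.

Each of these bounds equals $n^{(3k-4)/2}$. ∎

### A.2. Martingale corrections

Call a real random variable $X$ *$(D,\beta)$-small* if
$$\mathbb EX=0,\qquad\mathbb EX^4\le Dn^{-2k},\qquad\mathbb E\exp(n|X|/\beta)\le D.$$
Call a random $Y\in\mathcal H$ $(D,\beta)$-small if $\|Y\|\le D$ and $\langle z,Y\rangle$ is $(D,\beta)$-small whenever $\|z\|\le1$. For an adapted sequence, these conditions are understood conditionally on the past.

**Lemma A.2.** *Given $D,\beta,\eta>0$, there is $c>0$ such that the following hold for $r\le cn^{k-1}$.*

- *(i) If $X_1,\dots,X_r$ are adapted and $(D,\beta)$-small, then for $a>0$,*
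$$\mathbb P\Big(\max_j\Big|\sum_{i\le j}X_i\Big|\ge2\beta(1+a)\Big)\le2e^{-an}.$$
- *(ii) If $Y_1,\dots,Y_r\in\mathcal H$ are adapted and $(D,\beta)$-small, then with probability at least $1-4e^{-n}$ all partial sums $W_j$ satisfy $\|W_j\|_\infty\le C_k\beta$ and $\|W_j\|\le\eta n^{(k-1)/2}$. Here $C_k$ depends only on $k$.*

*Proof.* Let $\lambda=n/(2\beta)$. From $e^x\le1+x+x^2e^{|x|}/2$ and Cauchy–Schwarz, the conditional expectation of $e^{\pm\lambda X_j}$ is at most $1+Dn^{2-k}/(8\beta^2)$. For small $c$, the product of these $r$ bounds is at most $e^n$. The maximal inequality for nonnegative supermartingales gives (i).

For (ii), take a $1/(2k)$-net of $\mathbb S$ with at most $(1+4k)^n$ points. Apply (i) to $\langle Px^{\otimes k},Y_j\rangle=Y_j(x)$ at each net point, with $a=1+\log(1+4k)$. The norm $\|W_j\|_\infty$ is at most twice the maximum over the net, which gives the first bound.

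Next put $R=\eta n^{(k-1)/2}$. Let $z_j=W_{j-1}/R$ if $\|W_{j-1}\|\le R$, and $z_j=0$ otherwise. Apply (i) to $\langle z_j,Y_j\rangle$ with $a=1$. Outside the exceptional event, induction on $j$ gives
$$\|W_j\|^2=\sum_{i\le j}\|Y_i\|^2+2R\sum_{i\le j}\langle z_i,Y_i\rangle\le D^2r+8\beta R\le R^2.\qquad∎$$

The next lemma performs one correction. The projector $\Pi$ records the gradients that must no longer change.

**Lemma A.3.** *Let $K\ge1$, and let $\eta>0$ be small in terms of $k$. Let $\Pi$ be an orthogonal projector of $\mathcal H$, let $Z\in\mathcal H$, and let $e:\mathbb S\to\mathbb R^n$ be Borel. Suppose that*
$$\|\bar R_\Pi\|_{\rm op}\le\eta,\qquad\|Z\|_\infty\le K,\qquad\|Z\|\le2\eta n^{(k-1)/2},\qquad|e|\le Kn^{-1/2}.\tag{A.4}$$
*Then there are a set $\Omega\subset\mathbb S$ with $\mathbb P(u\notin\Omega)\le Ce^{-cn}$ and a map $Y:\mathbb S\to\ker\Pi$ such that:*

- *(i) $A_uY(u)=A_uZ+e(u)$ for $u\in\Omega$;*
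- *(ii) $Y(u)$ is $(D,C_k\eta)$-small, where $D$ depends only on $k$ and $K$;*
- *(iii) the projector $\Pi^u$ onto $\operatorname{ran}\Pi+\operatorname{ran}A_u^*$ satisfies $\mathbb E[\mathbf 1_\Omega(\Pi^u-\Pi)]\preceq C_kn^{1-k}I$.*

*Proof.* **1. The good set.** By Lemma A.1(a), $\operatorname{tr}\Pi\le\eta n^k$. So (d) gives $\mathbb E\|R_\Pi(u)\|_{\rm op}\le\eta+C_k\sqrt\eta$. Also (b) gives $\mathbb E|A_uZ|\le C_k\eta$.

The functions $\|R_\Pi(u)\|_{\rm op}^{1/2}=\|\Pi A_u^*\|_{\rm op}$ and $|A_uZ|$ are $kK$-Lipschitz. By concentration on the sphere, the set
$$\Omega=\{u:\ \|R_\Pi(u)\|_{\rm op}\le1/(4k),\ \ |A_uZ|\le2C_k\eta\}$$
has the required probability.

Put $Q=I-\Pi$, $N=R_Q(u)$ and $\bar N=\bar R_Q$. By (a), $\bar N\succeq I/(4k)$, and $N\succeq I/(4k)$ on $\Omega$.

**2. A centered correction.** Put
$$\Gamma=\mathbf 1_\Omega\,QA_u^*N^{-1},\qquad v=A_uZ+e(u),\qquad\Theta=\mathbb E[\Gamma A_uQ].$$
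On $\Omega$ we have $A_u\Gamma=I$, $\ \Gamma A_uQ=\Pi^u-\Pi$, and $|v|\le C_k\eta$. For $\|z\|\le1$, (b) gives
$$0\le\langle z,\Theta z\rangle\le4k\,\mathbb E|A_uQz|^2\le C_kn^{1-k}.$$
This is (iii). In the same way, $\|\mathbb E[\Gamma v]\|\le C_k\eta n^{(1-k)/2}\le C_k\eta/n$. Define
$$U=-(I-\Theta)^{-1}\mathbb E[\Gamma v]\in\ker\Pi,\qquad Y=U+\Gamma(v-A_uU).$$
Then (i) holds, and $\mathbb EY=(I-\Theta)U+\mathbb E[\Gamma v]=0$. Moreover $\|U\|\le C_k\eta/n$ and $\|Y\|\le C_k\eta$.

**3. Smallness.** Let $\|z\|\le1$. Then
$$X:=\langle z,Y\rangle=\langle z,U\rangle+\mathbf 1_\Omega\langle A_uQz,N^{-1}(v-A_uU)\rangle.$$
Thus $|X|\le C_k\eta\,(n^{-1}+|A_uQz|)$, and (b) gives the exponential moment.

For the fourth moment, use $N^{-1}=\bar N^{-1}-N^{-1}(N-\bar N)\bar N^{-1}$. With $X_0=\langle A_uQz,\bar N^{-1}A_uZ\rangle$, we get
$$X=\langle z,U\rangle+X_0-\mathbf 1_{\Omega^c}X_0+\mathbf 1_\Omega\Big\langle A_uQz,\ N^{-1}\big(e-A_uU-(N-\bar N)\bar N^{-1}A_uZ\big)\Big\rangle.$$
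By (c), $X_0$ is within $Cn^{-k/2}$ of a constant in $L^4$. The third term is exponentially small in $L^4$, since $|X_0|\le4kK$. By Hölder's inequality, (b), and (e) applied to the projector $Q$, the last term has $L^4$ norm at most $Cn^{(1-k)/2}n^{-1/2}$.

So $X$ is within $Cn^{-k/2}$ of a constant in $L^4$. Since $\mathbb EX=0$, we conclude that $\|X\|_{L^4}\le Cn^{-k/2}$. ∎

### A.3. Proof of Proposition 3.2

The constants are chosen in the following order: first $K_1$, then $\theta$, $\tau$ and $\eta$, and finally $c$.

**1. The main term.** Let $\zeta_u=Pu^{\otimes k}/\|Pu^{\otimes k}\|^2$. The denominator is at least $1/(2k)$, by Lemma A.1(a). By symmetry, $A_u\zeta_u=u$ and $\mathbb E\zeta_u=0$.

On $\mathbb S$ we have $\zeta_u(x)=G(\langle u,x\rangle)$, where $G$ is the Gegenbauer polynomial $C_k^{(n/2-1)}$ normalized by $G(1)=1$. Its coefficient of $t^{k-2j}$ is $O(n^{-j})$. Hence, on $[-1,1]$,
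$$|G(t)-t^k|\le C/n,\qquad|G(t)|\le C(|t|+n^{-1/2})^k.\tag{A.5}$$

Put $T^0=\sum_ia_i\zeta_{u_i}$. By Lemma A.1(b), the summands are $(D,C_kK)$-small for some $D=D(k,K)$. Apply Lemma A.2(ii) in both orders. Except with probability $8e^{-n}$, every initial or final partial sum $\Sigma$ of $T^0$ satisfies
$$\|\Sigma\|_\infty\le K_1,\qquad\|\Sigma\|\le\eta n^{(k-1)/2},\tag{A.6}$$
where $K_1\ge K$ depends only on $k$ and $K$.

**2. Localization.** Choose $\theta$ with $k(K_1+2K)\theta\le\varepsilon/4$. Fix a $\theta$-net of $\mathbb S$ with at most $(3/\theta)^n$ points. For $v\in\mathbb S$, let $v'$ be a nearest net point and put
$$I(v)=\{i:\ |\langle u_i,v'\rangle|\ge\tau\}.$$

Except with probability $Ce^{-c\sqrt n}$, we have $|\langle u_i,u_j\rangle|\le n^{-1/4}$ for all $i\ne j$. The Gram matrix of any $M$ of the $u_i$ then has norm at most $1+Mn^{-1/4}$. Taking $M=\lceil2/\tau^2\rceil$ shows that $|I(v)|<M$. Therefore
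$$\sum_{i\in I(v)}\langle u_i,x\rangle^2\le1+\varepsilon\qquad\text{for all }x\in\mathbb S.$$

For a net point $v'$, let $X_i=a_iG(\langle u_i,v'\rangle)\mathbf 1\{|\langle u_i,v'\rangle|<\tau\}$. By (A.5) and $k\ge3$,
$$|X_i|\le C_kK\tau\big(\langle u_i,v'\rangle^2+1/n\big),\qquad\|X_i\|_{L^4}\le Cn^{-k/2}.$$
Also $|\mathbb EX_i|\le Ce^{-cn}$, because the untruncated variable has mean zero. Since $\mathbb E\exp(n\langle u,v'\rangle^2/4)\le2$, the variables $X_i-\mathbb EX_i$ are $(D,C_kK\tau)$-small for some $D=D(k,K)$.

Apply Lemma A.2(i) with $a=1+\log(3/\theta)$, and take $\tau$ small. Except with probability $2e^{-n}$, we get $|\sum_iX_i|\le\varepsilon/8$ at every net point.

By (A.5), the form $T^0-\sum_{i\in I(v)}a_i\langle u_i,\cdot\rangle^k$ then has modulus at most $\varepsilon/4$ at $v'$. Its supremum on $\mathbb S$ is at most $K_1+2K$, so it is $k(K_1+2K)$-Lipschitz. Hence
$$\Big|T^0(v)-\sum_{i\in I(v)}a_i\langle u_i,v\rangle^k\Big|\le\varepsilon/2\qquad(v\in\mathbb S).\tag{A.7}$$

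**3. Correction of the gradients.** Put $\Sigma_j=\sum_{i<j}a_i\zeta_{u_i}$. We construct $W\in\mathcal H$ with
$$\|W\|_\infty\le\varepsilon/4,\qquad A_{u_j}W=-A_{u_j}\Sigma_j+e_j(u_j)\quad(1\le j\le r).\tag{A.8}$$

Let $\Pi_j$ be the projector onto $\sum_{i\le j}\operatorname{ran}A_{u_i}^*$, and let $W_0=0$. At step $j$, consider
$$\Pi=\Pi_{j-1},\qquad Z=-\Sigma_j-W_{j-1},\qquad e=e_j.$$
Call the step *active* if these data satisfy (A.4) with $K_1+1$ in place of $K$, and if every earlier step $i$ was active and had $u_i\in\Omega_i$. This depends only on $u_1,\dots,u_{j-1}$.

At an active step, Lemma A.3 provides a set $\Omega_j$ and a map $Y$. We put
$$Y_j=Y(u_j),\qquad M_j=\mathbf 1_{\Omega_j}(u_j)\,\bar R_{\Pi_j-\Pi_{j-1}}.$$
At other steps we put $Y_j=0$ and $M_j=0$. In both cases $W_j=W_{j-1}+Y_j$.

Take $\eta$ small. By Lemma A.2(ii), except with probability $4e^{-n}$,
$$\|W_j\|_\infty\le\varepsilon/4,\qquad\|W_j\|\le\eta n^{(k-1)/2}\qquad\text{for all }j.\tag{A.9}$$

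We control the projectors by the method of Ahlswede and Winter [1]. Put $\lambda=n/(k-1)!$. The projector $\Pi_j-\Pi_{j-1}$ has rank at most $n$, so Lemma A.1(a) gives $0\preceq\lambda M_j\preceq n^{3-k}I\preceq I$. Thus $e^{\lambda M_j}\preceq I+2\lambda M_j$.

The map $M\mapsto\bar R_M$ is linear and preserves order. By Lemma A.3(iii) and $\bar R_I\preceq CI$, the conditional expectation of $e^{\lambda M_j}$ is at most $(1+C_kn^{2-k})I$. Iterating the Golden–Thompson inequality gives
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_jM_j\Big)\le n\exp(C_krn^{2-k}).$$
For small $c$, it follows that $\|\sum_jM_j\|_{\rm op}\le\eta$ except with exponentially small probability. Also, except with exponentially small probability, $u_j\in\Omega_j$ at every active step.

Suppose that these two events, (A.6) and (A.9) all hold. If the steps before $j$ are active, then $\bar R_{\Pi_{j-1}}=\sum_{i<j}M_i\preceq\eta I$, so step $j$ is active too. Hence all steps are active. Lemma A.3(i) gives $A_{u_j}W_j=-A_{u_j}\Sigma_j+e_j(u_j)$. Later increments lie in $\ker\Pi_j\subset\ker A_{u_j}$. So $W=W_r$ satisfies (A.8).

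The same construction in the reverse order, with zero errors, gives $W'\in\mathcal H$ with
$$\|W'\|_\infty\le\varepsilon/4,\qquad A_{u_j}W'=-A_{u_j}\sum_{i>j}a_i\zeta_{u_i}.$$
The form $T=T^0+W+W'$ satisfies $A_{u_j}T=a_ju_j+e_j(u_j)$ for all $j$. Together with (A.7), this proves Proposition 3.2. ∎
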